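# Spend Early: The Optimal Budget of Iterative Synthetic Data Bootstrapping over General Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative bootstrapping, a generative model is repeatedly refitted to those of its own samples that pass a reward filter. Yang et al. (2025) asked how a sample budget should be divided among the rounds and, under a gradient-domination assumption, recommended exponential growth. We answer their question for general model classes that can represent their own filtered outputs, with no assumption on the parametrization or the loss landscape.

Let $D$ be the log-size of the class, and suppose the base model puts mass of order $u^a$ within $u$ of the best reward. With maximum likelihood updates, the worst-case budget needed to come within $\varepsilon$ of the best reward is $\Theta(D\varepsilon^{-\max\{a,3\}})$. If each new model is instead drawn with probability proportional to its likelihood, the budget is $\Theta(D\varepsilon^{-\max\{a,2\}})$. Exact logarithmic factors appear at $a=3$ and $a=2$, respectively. The lower bounds hold against every schedule, for $D$ in an explicit range. The optimal rates are attained by front-loaded schedules. When good outputs are rare, every nondecreasing schedule loses a factor $1/\varepsilon$.

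## 1 Introduction

Much of post-training follows a simple loop: sample from the current model, keep the outputs that a verifier accepts, and fine-tune on them (Zelikman et al., 2022; Dong et al., 2023). Samples are expensive, so one must decide how many to use in each round.

Yang et al. (2025) formalized this decision. They showed that exponential growth is optimal for a Gaussian generator of fixed variance. They also compared it favorably with constant and polynomial policies, under assumptions that make the infinite-sample iteration contract geometrically. In that regime early errors are forgotten, so the last rounds deserve most of the budget.

An expressive generator behaves differently. It improves by amplifying rare good outputs, and an early error that removes them may never be repaired. This raises two questions. What is the least budget that works for a general model class? And how does it depend on the way the model is refitted?

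We answer both up to constant factors. The table gives the optimal worst-case budget divided by $D$, omitting the logarithms at the transition points.

| Update rule | Best policy | Best nondecreasing policy |
|---|---|---|
| Maximum likelihood | $\varepsilon^{-\max\{a,3\}}$ | $\varepsilon^{-\max\{a+1,3\}}$ |
| Posterior sampling | $\varepsilon^{-\max\{a,2\}}$ | $\varepsilon^{-\max\{a+1,2\}}$ |

Our contributions are the following.

- For every base model, positive reward and finite class, we give a condition under which a realizable finite-sample run competes with the infinite-sample run (Theorem 4.3). The errors of maximum likelihood add linearly over the rounds. Those of posterior sampling add in quadrature, although each update may be biased.
- We prove a matching necessary condition for all policies (Theorem 4.4). The hard instance uses one model class for the whole run.
- We deduce the optimal budgets (Theorem 4.5). They are attained by a cube-root allocation for maximum likelihood and a square-root allocation for posterior sampling. Exponential growth at a fixed rate has superpolynomial cost.
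- We extend the maximum likelihood law to prompted models, with no dependence on the number of prompts (Theorem 4.6).

## 2 Related Work

**Synthetic Data and Iterative Bootstrapping.** Štrupl et al. (2022) and Ferbach et al. (2024) prove convergence of reward-weighted retraining with unlimited capacity and infinitely many samples. Wang et al. (2026) obtain rates for softmax policies, also with infinitely many samples. Finite realizable classes are used by Huang et al. (2025) and by Liu et al. (2026), whose setting is closest to ours. The multi-round guarantees of Liu et al. concern binary rewards, for which one infinite-sample round already suffices, and use the same budget in every round. These works do not determine an optimal schedule.

**Model Collapse.** For unfiltered parametric retraining, Xu et al. (2025) relate the necessary growth of the sample size to the bias of the estimator. Barzilai and Shamir (2025) make iterated maximum likelihood collapse by means of narrow components that overfit the sample. Our lower bound uses a related device, but must control every round within the same bound on the size of the class.

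**Techniques.** Our analysis of maximum likelihood treats bootstrapping as a noisy power method (Hardt and Price, 2014) on square-root densities. Iterated posterior sampling is a Gibbs sampler (Doucet et al., 2002; Griffiths and Kalish, 2007). We exploit its symmetry through forward and backward martingales, an idea due to Lyons and Zheng (1988); see also Peyre (2008). Square-root allocation is classical when variances add, as in particle filters (Lee and Whiteley, 2018). Our tail condition and the exponent $\max\{a,2\}$ also occur for infinitely many armed bandits (Carpentier and Valko, 2015).

## 3 Problem Formulation and Preliminary Analysis

### 3.1 Problem Formulation

A model is a probability distribution $P$ on outputs, and $P(f)$ is the expectation of $f$. The reward $R$ takes values in $(0,1]$. Put
$$r(P)=P(R),\qquad r^*=\sup R,\qquad W=R/r^*,\qquad U=1-W.$$
The *gap* of a model is $\Delta(P)=P(U)=1-r(P)/r^*$.

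We are given a base model $P_0$ and a finite class $\Pi$ with $\log|\Pi|\le D$. As in Yang et al., a *policy* is a sequence of positive integers $n_1,\dots,n_T$ fixed in advance. Its *budget* is $C=\sum_t n_t$. Round $t$ proceeds as follows.

- **Generation and selection.** Sample outputs from $P_{t-1}$ and keep each output $x$ with probability $R(x)$, until $n_t$ have been kept. The batch $X_t$ is then i.i.d. from
$$Q_t=FP_{t-1},\qquad\text{where}\quad FP=\frac{W\,P}{P(W)}.$$
- **Update.** Choose $P_t\in\Pi$ according to the likelihoods $P(X_t)$. *Maximum likelihood* (ML) takes any maximizer. *Posterior sampling* (PS) draws $P_t$ with probability proportional to its likelihood. If all likelihoods vanish, the choice is arbitrary.

Round $t$ is *realizable* if $Q_t\in\Pi$. Direct computation gives
$$\Delta(FP)=\Delta(P)-\frac{\operatorname{Var}_P(W)}{P(W)}. \tag{1}$$

With infinitely many samples and realizable rounds, the iterates would be
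$$P_t^\circ=F^tP_0=\frac{W^tP_0}{Z_t},\qquad Z_t=P_0(W^t).$$
The importance of round $t$ will be measured by
$$\rho_t=\frac{Z_t}{Z_T},\qquad \omega_t=\rho_t\,\frac{T}{T+1-t}.$$
The sequence $\rho_t$ is nonincreasing. It bounds the density ratio $dP_T^\circ/dP_t^\circ$, and hence the amplification that an output can receive after round $t$.

### 3.2 Gaussian Case Study

Let $P_0=\mathcal N(m,I_d)$ and $R(x)=e^{-\|x\|^2/2}$. If the variance is reset to $I_d$ after each round, the infinite-sample update halves the mean. Yang et al. show that $n_t\propto2^t$ is then optimal.

If the class can represent the filtered distribution, then instead
$$P_t^\circ=\mathcal N\Big(\frac m{1+t},\frac{I_d}{1+t}\Big),\qquad \Delta(P_t^\circ)\asymp\frac1t,\qquad \rho_t\asymp\Big(\frac Tt\Big)^{d/2}.$$
Convergence is no longer geometric. The outputs that matter at time $T$ have probability only about $(t/T)^{d/2}$ at time $t$, so the early rounds are the most fragile.

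## 4 Main Theoretical Results

All proofs are in the appendices. We set $\gamma=3$ for ML and $\gamma=2$ for PS, and write $p=1/(\gamma-1)$.

**Assumptions.** The first assumption says that the class can represent its filtered outputs until the reward is essentially constant.

**Assumption 4.1 (Closure under filtering).** The class is *$\xi$-closed*: it contains $FP_0$, and it contains $FP$ whenever $P\in\Pi$ and $\operatorname{Var}_P(W)>\xi$.

By (1), the variances along an orbit $P,FP,F^2P,\dots$ sum to at most $1$. Any finite class containing $FP_0$ can therefore be made $\xi$-closed by adding at most $\log(1+1/\xi)$ to $D$.

**Assumption 4.2 (Reward tail).** There are $a>0$ and $b\ge1$ such that $b^{-1}u^a\le P_0(U\le u)\le bu^a$ for $0<u\le1$.

The Gaussian example has $a=d/2$. Our first theorem needs neither assumption.

**Theorem 4.3 (Sufficient Condition).** *Let $\delta\in(0,1)$, $\bar D=D+\log(12T^2/\delta)$ and $0<\eta\le1/44$. Suppose that*
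$$\text{ML:}\quad\sum_{t=1}^T\sqrt{\frac{\bar D\omega_t}{n_t}}\le\eta,\qquad\qquad\text{PS:}\quad\sum_{t=1}^T\frac{\bar D\omega_t}{n_t}\le\eta^2. \tag{2}$$
*Fix any measurable sets $E_1,\dots,E_T$. With probability at least $1-\delta$, the following hold for a universal constant $K$.*

1. *For every $j$ such that rounds $1,\dots,j$ are realizable, $|P_j(E_j)-P_j^\circ(E_j)|\le K\eta$ and $r(P_{j-1})\ge r(P_0)/4$.*
2. *If all rounds are realizable, then $\Delta(P_T)\le(1+K\eta)\Delta(P_T^\circ)+K\eta/T$.*

By the first statement, each retained sample takes at most $4/r(P_0)$ generations on average. The budget therefore also controls the cost of generation.

Condition (2) is satisfied by the policy
$$n_t=\Big\lceil \frac{\bar D}{\eta^2}\,\omega_t^{1/\gamma}\Big(\sum_{s=1}^T\omega_s^{1/\gamma}\Big)^{\gamma-1}\Big\rceil,\qquad\text{which has}\quad C\le\frac{16\bar D}{\eta^2}\Big(\sum_{t=1}^T\rho_t^{1/\gamma}\Big)^\gamma. \tag{3}$$
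Note that $\rho_{t+1}/\rho_t=r(P_t^\circ)/r^*$. Apart from the factor that enlarges the final batches, the rule is to *multiply the batch size in each round by the $\gamma$-th root of the normalized acceptance rate.*

**Reward and Cost.** Fix any law of $U$ satisfying Assumption 4.2. An *admissible problem* consists of a base model and a reward having this law, together with an $\varepsilon^3$-closed class of log-size at most $D$. A policy is *$\varepsilon$-reliable* if, on every admissible problem, $\Delta(P_T)\le\varepsilon$ with probability at least $1/2$. Let $C^*$ be the least budget of an $\varepsilon$-reliable policy. Let $C^*_\uparrow$ be the least budget of a nondecreasing one.

From now on, constants depend only on $a$ and $b$. The lower bounds concern the range
$$\log^5(1/\varepsilon)\le D\le e^{1/\sqrt\varepsilon},\qquad\text{with also } D\ge\varepsilon^{-3}\text{ for PS}. \tag{4}$$

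**Theorem 4.4 (Necessary Condition).** *There are constants $c,K>0$ with the following property. Fix $B>0$, let $\varepsilon$ be sufficiently small, and assume (4). Consider a policy with $C\le D\varepsilon^{-B}$, and put $\bar n_t=\max_{t\le s\le T}2^{t-s}n_s$. Unless*
$$T>\frac c\varepsilon\qquad\text{and}\qquad\sum_{t\le c/\varepsilon}\Big(\frac{D}{\bar n_t\,(t\varepsilon)^a}\Big)^{p}\le K, \tag{5}$$
*there is an admissible problem on which $\Delta(P_T)>\varepsilon$ with probability at least $0.9$.*

To combine the two theorems, define
$$\Psi_q(\varepsilon)=\Big(\sum_{t\le1/\varepsilon}(t\varepsilon)^{-a/q}\Big)^q\asymp
\begin{cases}\varepsilon^{-q},&a<q,\\ \varepsilon^{-q}\log^q(1/\varepsilon),&a=q,\\ \varepsilon^{-a},&a>q.\end{cases}$$

**Theorem 4.5 (Optimal Budget).** *For sufficiently small $\varepsilon$ and $D$ satisfying (4),*
$$C^*\asymp D\,\Psi_\gamma(\varepsilon),\qquad\qquad C^*_\uparrow\asymp \frac D\varepsilon\,\Psi_{\gamma-1}(\varepsilon).$$
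*The upper bounds require only $D\ge\log(1/\varepsilon)$, and the first is attained by (3) with $T\asymp1/\varepsilon$. Moreover, fix $u,B>0$. Under (4), and for sufficiently small $\varepsilon$, every $\varepsilon$-reliable policy with $n_t\ge(1+u)^{t-1}$ has budget greater than $D\varepsilon^{-B}$.*

**Prompts.** Now let models be conditional distributions of a response given a prompt $q\sim\mu$. The normalization $W$ and the filter $F$ are defined prompt by prompt. A training example is a fresh prompt together with its first accepted response. The gap, and the conditional variance in Assumption 4.1, are averaged over prompts. An admissible problem now has an $\varepsilon^3$-closed class of log-size at most $D$ and satisfies Assumption 4.2 for every prompt, with common $a$ and $b$.

**Theorem 4.6 (Prompted Models).** *Let $\varepsilon$ be sufficiently small and $D\ge\log(1/\varepsilon)$. For a sufficiently large constant $K$, ML with the nonincreasing policy*
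$$T=\lceil K/\varepsilon\rceil,\qquad n_t=\Big\lceil KD\,(T/t)^{a/3}\Big(\sum_{s\le T}(T/s)^{a/3}\Big)^2\Big\rceil$$
*is $\varepsilon$-reliable. Under (4), the optimal number of retained examples is thus $\Theta(D\Psi_3(\varepsilon))$.*

In summary, in the worst case over classes closed under filtering:

> - **Maximum likelihood** follows a cube-root law. No schedule reduces its budget below order $D/\varepsilon^3$.
> - **Posterior sampling** follows a square-root law and saves up to a factor $1/\varepsilon$.
> - **Constant and increasing policies** are suboptimal in order exactly when $a\ge\gamma-1$. They lose a factor $1/\varepsilon$ when $a>\gamma$.

## 5 Conclusion

For a generator that can absorb its own filtered data, the budget of bootstrapping is determined by the size of the class, the rarity of good outputs, and the way the update rule accumulates errors. The advice to spend early complements that of Yang et al.: their fixed-variance model restores its spread in every round and is not closed under filtering. Two natural next questions are whether the square-root law holds with prompts, and whether an efficient approximation of posterior sampling retains it.

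## A Notation and Preliminaries

We identify distributions with their densities under a common dominating measure. Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which bounds the total variation distance.

If $X$ is an i.i.d. batch of size $n$ from $Q$, then $\mathbb E[A(X)/Q(X)]\le1$ for every model $A$. Markov's inequality, applied to $\sqrt{A(X)/Q(X)}$ and to $Q(X)/A(X)$, gives for every $L>0$
$$\Pr\big(A(X)\ge Q(X)\big)\le e^{-nh(A,Q)^2/2},\qquad
\Pr\big(A(X)<e^{-n\chi^2(Q\|A)-L}Q(X)\big)\le e^{-L}. \tag{6}$$

For nonincreasing $y_t\ge0$, Chebyshev's sum inequality and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$ give
$$\sum_{t\le T}y_t\sqrt{\frac T{T+1-t}}\le2\sum_{t\le T}y_t. \tag{7}$$
In particular $\sum\omega_t^{1/\gamma}\le2\sum\rho_t^{1/\gamma}$. Rounding up costs at most another factor $2$, which proves the budget bound in (3).

**Lemma A.1.** *Under Assumption 4.2, for $t\ge1$ and $u>0$,*
$$Z_t\asymp t^{-a},\qquad P_t^\circ(U^2)\lesssim t^{-2},\qquad P_t^\circ(U\le u)\lesssim(tu)^a.$$
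*If $u\le1/(2t)$, then also $P_t^\circ(U\le u)\gtrsim(tu)^a$.*

*Proof.* For real $t\ge1/2$, we have $Z_t=\int_0^1t(1-u)^{t-1}P_0(U\le u)\,du\asymp t^{-a}$ by the beta integral. The second claim follows from $U^2W^{t/2}\lesssim t^{-2}$ and $Z_{t/2}\asymp Z_t$. For the others, use $W^t\le1$ everywhere and $W^t\ge1/2$ on $\{U\le1/(2t)\}$. ∎

## B Proof of Theorem 4.3

Put $\Gamma_t=\prod_{s=0}^{t-1}P_s(W)$. Then $\Gamma_0=1$, $\Gamma_1=Z_1$, and
$$\Gamma_tQ_t=W\,\Gamma_{t-1}P_{t-1}. \tag{8}$$
For each update rule, we will confine the ratios $\Gamma_t/Z_t$ to an interval whose endpoints differ by a factor $4$. This gives $P_{t-1}(W)=\Gamma_t/\Gamma_{t-1}\ge Z_t/(4Z_{t-1})\ge Z_1/4$, where the last step uses (1). The bound on $r(P_{t-1})$ follows.

### B.1 Maximum Likelihood

**Lemma B.1.** *Let $e_t=h(P_t,Q_t)$ and $j\le T$, and suppose $\sigma=\sum_{t\le j}e_t\sqrt{\omega_t}\le1/4$. Then for $m\le j$,*
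$$\big|\sqrt{\Gamma_m/Z_m}-1\big|\le\tfrac43\sigma,\qquad h(P_m,P_m^\circ)\le\tfrac83\sigma.$$
*If $j=T$, then $\sqrt{\Delta(P_T)}\le(1+2\sigma)\big(\sqrt{\Delta(P_T^\circ)}+\tfrac43\sigma/\sqrt T\big)$.*

*Proof.* Let $v_t=\sqrt{\Gamma_tP_t}$ and $v_t^\circ=\sqrt{Z_tP_t^\circ}$. By (8), $v_t=\sqrt W v_{t-1}+z_t$ with $\|z_t\|_2=e_t\sqrt{\Gamma_t}$. Hence
$$v_m-v_m^\circ=\sum_{t\le m}W^{(m-t)/2}z_t. \tag{9}$$
Let $\lambda=\max_{t\le j}\sqrt{\Gamma_t/Z_t}$. Since $Z_t\le Z_T\omega_t$ and $Z_T\le Z_m$, we get $\|v_m-v_m^\circ\|_2\le\lambda\sigma\sqrt{Z_m}$. Thus $\lambda\le1+\lambda\sigma$, so $\lambda\le4/3$, and the first claim follows. The second follows from $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v'\|$.

For the last claim, multiply (9) with $m=T$ by $\sqrt U$ and use $UW^k\le1/(k+1)$:
$$\sqrt{\Gamma_T\Delta(P_T)}\le\sqrt{Z_T\Delta(P_T^\circ)}+\sum_te_t\sqrt{\frac{\Gamma_t}{T+1-t}}\le\sqrt{Z_T}\Big(\sqrt{\Delta(P_T^\circ)}+\frac{4\sigma}{3\sqrt T}\Big).$$
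Finally, $\sqrt{Z_T/\Gamma_T}\le(1-4\sigma/3)^{-1}\le1+2\sigma$. ∎

By (6) and a union bound, with probability at least $1-Te^{D-\bar D}$ every realizable round has $e_t^2\le2\bar D/n_t$. If rounds $1,\dots,j$ are realizable, Lemma B.1 then applies with $\sigma\le\sqrt2\,\eta$. This gives statement 1. Statement 2 follows on squaring and using $2\sqrt{\Delta(P_T^\circ)/T}\le\Delta(P_T^\circ)+1/T$.

### B.2 Posterior Sampling

**Step 1: time reversal.** Let $\mathcal R_j$ be the event that rounds $1,\dots,j$ are realizable. On $\mathcal R_j$, the path $(Q_t,X_t,P_t)_{t\le j}$ has density
$$\mathbf 1\{Q_1=FP_0\}\prod_{t=1}^j\frac{Q_t(X_t)\,P_t(X_t)}{\sum_{A\in\Pi}A(X_t)}\prod_{t=2}^j\mathbf 1\{Q_t=FP_{t-1}\}.$$

For $P\in\Pi$, define a backward process that starts at $P_j=P$. For $t=j,\dots,1$, it draws $X_t$ i.i.d. from $P_t$, and then draws $Q_t\in\Pi$ proportionally to its likelihood. If $t>1$, it lets $P_{t-1}$ be the member of $\Pi$ with $FP_{t-1}=Q_t$, and it is killed if there is none. There is at most one such member, because $W>0$ makes $F$ injective.

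On surviving paths, the backward process has the density above with the first indicator replaced by $\mathbf 1\{P_j=P\}$. So for every set $\mathcal E$ of paths,
$$\Pr(\mathcal E\cap\mathcal R_j)\le\sum_{P\in\Pi}\Pr\nolimits^{\leftarrow}_P(\mathcal E\text{ and survival}). \tag{10}$$

**Step 2: test functions.** A *test* is a pair $(m,\phi)$ of one of two kinds.

- Either $m\le T$ and $\phi\in\{1,\mathbf 1_{E_m}\}$. Then set $\zeta=Z_T$.
- Or $m=T$ and $\phi=U$. Then set $\zeta=Z_T/T$.

For $0\le t\le m$, let $f_t=W^{m-t}\phi$ and $Y_t=\Gamma_tP_t(f_t)$. For $t\ge1$, equation (8) gives $\Gamma_tQ_t(f_t)=Y_{t-1}$, and both kinds of test satisfy $Z_t\|f_t\|_\infty\le\zeta\omega_t$. Put
$$\lambda=\frac{\bar D}{\eta\zeta},\qquad u_t=\frac{4\lambda Z_t\|f_t\|_\infty}{n_t}.$$
By (2), $\sum_tu_t\le4\eta\le1$.

**Step 3: forward and backward concentration.** Let $\hat P_t$ be the empirical distribution of $X_t$. Suppose that $X_t$ is i.i.d. from some $A$ and that $0\le\beta\le4\lambda Z_t$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
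$$\mathbb E\exp\big(\pm\beta(\hat P_t-A)(f_t)-u_t\beta A(f_t)\big)\le1. \tag{11}$$

Fix a test and $j\le m$. Define
$$\beta_t=\lambda\min\{\Gamma_t,4Z_t\},\qquad \beta_t'=\lambda\min\{Z_j\Gamma_t/\Gamma_j,\,4Z_t\}.$$
In the forward process, $\beta_t$ and $Q_t$ are known before $X_t$ is drawn. In the backward process, $\beta_t'$ and $P_t$ are known before $X_t$ is drawn, because $\Gamma_t/\Gamma_j=\prod_{s=t}^{j-1}P_s(W)^{-1}$. Consider the inequalities
$$\Big|\sum_{t\le j}\beta_t(\hat P_t-Q_t)(f_t)\Big|\le\bar D+\sum_{t\le j}u_t\beta_tQ_t(f_t), \tag{12}$$
$$\Big|\sum_{t\le j}\beta_t'(\hat P_t-P_t)(f_t)\Big|\le\bar D+\sum_{t\le j}u_t\beta_t'P_t(f_t). \tag{13}$$
Iterating (11) and applying Markov's inequality shows that (12) fails with probability at most $2e^{-\bar D}$. The same bound holds for (13) on the surviving paths of each backward process. By (10), the probability that $\mathcal R_j$ holds and (13) fails is at most $2e^{D-\bar D}$.

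There are at most $3T^2$ choices of a test and an index $j$. So, with probability at least $1-\delta$, (12) and (13) hold for all tests and all $j\le m$ for which $\mathcal R_j$ occurs. We work on this event.

**Step 4: induction.** Suppose that $\mathcal R_J$ holds and that $\Gamma_t/Z_t\in[1/2,2]$ for all $t\le J$. The latter is true for $J=1$.

For $t\le j\le\min\{J,m\}$ the truncations are inactive. Thus $\beta_t=\lambda\Gamma_t$ and $\beta'_t=\lambda'\Gamma_t$, where $\lambda'=\lambda Z_j/\Gamma_j\ge\lambda/2$. Divide (12) by $\lambda$ and (13) by $\lambda'$. In the difference of the two sums, the empirical distributions cancel and the remaining terms telescope. Hence
$$|Y_j-Y_0|\le3\eta\zeta+\sum_{t\le j}u_t(Y_{t-1}+Y_t)\le3\eta\zeta+8\eta\max_{0\le t\le j}Y_t.$$
Maximizing over $j$ and using $8\eta\le1/2$ gives
$$|Y_j-Y_0|\le6\eta\zeta+16\eta Y_0\qquad(j\le\min\{J,m\}). \tag{14}$$

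If $J<T$, apply (14) to the test $(J+1,1)$, for which $Y_J=\Gamma_{J+1}$ and $Y_0=Z_{J+1}\ge\zeta$. We obtain $|\Gamma_{J+1}/Z_{J+1}-1|\le22\eta\le1/2$. The induction therefore continues for as long as the rounds are realizable.

On $\mathcal R_j$, the test $(j,\mathbf 1_{E_j})$ now gives $|P_j(E_j)-P_j^\circ(E_j)|\le44\eta$. On $\mathcal R_T$, the test $(T,U)$ gives
$$(1-22\eta)\,\Delta(P_T)\le(1+16\eta)\,\Delta(P_T^\circ)+6\eta/T.$$
This proves Theorem 4.3. ∎

## C Proof of Theorem 4.4

We first let the class change from round to round and drive the best outputs to extinction. We then reproduce this run inside a single class.

Start with any $(P_0,R)$ having the prescribed law of $U$. Put
$$L=\log(C/\varepsilon),\quad\varsigma=e^{-L},\quad H=\{U\le2\varepsilon\},\quad g_t=(t\varepsilon)^a,\quad S=2\lfloor c_1/(2\varepsilon)\rfloor,\quad\Lambda=2^{1+a}.$$
The constants below are fixed in the order $c_2,K_2,K_1,c_1,\theta$, and then $\varepsilon\to0$. From (4) and $C\le D\varepsilon^{-B}$,
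$$L^4=o(D),\qquad L=o(S),\qquad\text{and, for PS,}\quad S^2L^2=o(D). \tag{15}$$
Since $T\le C$, events of probability $O(n_t\varsigma)$ in round $t$ have total probability $O(\varepsilon)$.

Define
$$d_t=\Big(\frac{\theta D}{n_tg_t}\Big)^p,\qquad\bar d_t=\Big(\frac{\theta D}{\bar n_tg_t}\Big)^p.$$
We take $c=c_1/4$ and $K=\theta^{-p}$ in the theorem. If (5) fails, then
$$T\le S\qquad\text{or}\qquad\sum_{t\le S/2}\bar d_t\ge1. \tag{16}$$

### C.1 Orbits

For a model $A$, let $k(A)$ be the first integer $k\ge e^{3L}$ with $\operatorname{Var}_{F^kA}(W)\le e^{-3L}$. Put
$$\mathcal O(A)=\{F^kA:0\le k\le k(A)\}.$$
By (1), $|\mathcal O(A)|\le2e^{3L}+2\le e^{4L}$. Our class will contain whole orbits, so we must control which member is selected.

**Lemma C.1.** *Let a batch of size $n$ have empirical mean $\bar U\ge A(U)+y$, where $y>0$. Then the likelihoods $\ell_k$ of $F^kA$ satisfy $\ell_{k+1}\le e^{-ny}\ell_k$. If $\ell_0>0$ and $W$ is nonconstant under $A$, then ML over $\mathcal O(A)$ selects $A$, and PS selects an index $k\ge j$ with probability at most $e^{-jny}$.*

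*Proof.* We have $\ell_{k+1}=\ell_k\prod_i\big[W(x_i)/(F^kA)(W)\big]$. By (1) and the AM–GM inequality, the product is at most $((1-\bar U)/A(W))^n\le e^{-ny}$. The models $F^kA$ are distinct by (1). Summing $\ell_{k+j}\le e^{-jny}\ell_k$ over $k$ proves the claim for PS. ∎

### C.2 A Guided Run

A *guided run* uses a prescribed family $\mathcal A_t$ in round $t$. Given numbers $\kappa_t$, call it *plausible* if
$$\max_{A\in\mathcal A_t}A(X_t)\ge e^{-\kappa_t}Q_t(X_t)\qquad\text{for all }t\le T.$$

**Lemma C.2.** *Under (16), there are orbits $\mathcal A_t$, numbers $\kappa_t\ge0$ and an index $\tau\le\min\{T,S+1\}$ such that:*

1. *$\mathcal A_t=\mathcal A_\tau$ and $\kappa_t=2L$ for $t>\tau$;*
2. *$\max_t\kappa_t\le D/20$ for ML, and $\sum_{t\le\tau}\kappa_t\le D/2$ for PS;*
3. *with probability at least $0.98-O(\varepsilon)$, however ties are broken, the guided run is plausible and $\Delta(P_T)>\varepsilon$.*

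*Proof.* For a function $1\le f\le2$ and a number $s\in(0,1]$, let $M_t(f,s)$ be the model whose density relative to $P_t^\circ$ is proportional to $f\mathbf 1_{H^c}+s^2\mathbf 1_H$. Then $FM_{t-1}(f,s)=M_t(f,s)$.

Let $1\le t\le S$. By Lemma A.1, $P_t^\circ(H)\lesssim g_t\le c_1^a$. For small $c_1$ we thus have $P_t^\circ(H)\le1/8$, the normalizing constant lies in $[1/2,2]$, and $M_t(f,s)\le4P_t^\circ$. Hence there is $c_2\in(0,1/2]$ such that every $M=M_t(f,s)$ satisfies
$$M(U\le4c_2/t)\le\tfrac1{200},\qquad M(U)\ge2c_2/t,\qquad M(U^2)\lesssim t^{-2}. \tag{17}$$
The band $I_t=\{2\varepsilon<U\le c_2/t\}$ has $P_t^\circ(I_t)\gtrsim1$, uniformly for small $c_1$. By Assumption 4.2, we can choose $K_2$ so that $I=\{2\varepsilon<U\le K_2\varepsilon\}$ has $P_0(I)>0$.

**The construction.** Start with $f_0=1$, $s_0=1$ and $A_0=P_0$. For $t=1,2,\dots,T$, apply the first applicable rule. Stop after rule (a) or (b).

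(a) If $s_{t-1}\le\varsigma$, the *final phase* starts in round $t$.

(b) If $n_t<\theta D/L$, round $t$ is *small*. Set $A_t=(1-\varsigma)P_0(\cdot\mid I)+\varsigma FA_{t-1}$. The final phase starts in round $t+1$.

(c) Otherwise round $t$ is *ordinary*. Set $A_t=M_t(f_t,s_t)$, where
$$s_t=\max\{s_{t-1}-d_t,\ s_{t-1}/\Lambda\},\qquad w_t=s_{t-1}-s_t,$$
$$f_t=f_{t-1}+\beta_t\mathbf 1_{I_t},\qquad\beta_t=K_1\big(\sqrt{L/n_t}+g_tw_t\big).$$

An ordinary round removes mass from $H$, but compensates on $I_t$ so that the mean reward rises. Before the final phase, let $\mathcal A_t=\mathcal O(A_t)$. If the final phase starts in a round $\tau\le T$, let $\mathcal A_t=\mathcal O(A^\dagger)$ for all $t\ge\tau$, where $A^\dagger=A_{\tau-1}(\cdot\mid H^c)$. Otherwise put $\tau=T$.

**The rules are applied only for $t\le S$.** This is clear if $T\le S$. Otherwise, define $\bar s_t$ by the recursion for $s_t$ with $\bar d_t$ in place of $d_t$. Then $s_t\le\bar s_t$. Since $\bar s_t>0$, (16) forces the second term to attain the maximum at some $t\le S/2$. This means
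$$(1-1/\Lambda)\,\bar s_{t-1}\le\bar d_t.$$
Now $\bar n_{t+1}\le2\bar n_t$ and $g_{t+1}\le2^ag_t$, so $\bar d_{t+1}\ge\bar d_t/\Lambda$. The displayed inequality therefore persists in all later rounds. By (15), $\bar s_{S-1}\le2^{1-S/2}\le\varsigma$. So rule (a) applies in round $S$ at the latest.

**The bound $f_t\le2$ holds.** Let rounds $1,\dots,t$ be ordinary. We have $K_1\sum_jg_jw_j\le K_1c_1^a\le1/2$ for small $c_1$. It remains to show that $\sum_{j\le t}\sqrt{L/n_j}=o(1)$.

For PS, this sum is at most $SL/\sqrt{\theta D}=o(1)$. For ML, put $y_j=\sqrt{\theta D/(Ln_j)}\le\min\{1,d_j\}$. Then $s_j\le s_{j-1}e^{-y_j/2}$. Since $s_{t-1}>e^{-L}$, we get $\sum_{j\le t}y_j\le2L+1$. The sum in question is thus at most $L(2L+1)/\sqrt{\theta D}=o(1)$.

**Ordinary rounds.** Suppose that $P_{t-1}=A_{t-1}$, so $Q_t=M_t(f_{t-1},s_{t-1})$. Let $\varphi$ and $\psi$ be the unnormalized densities of $Q_t$ and $A_t$ relative to $P_t^\circ$, and put $m=Q_t(U)$. By (17), $U-m\le-c_2/t$ on $I_t$, and $m\lesssim1/t$. Therefore
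$$P_t^\circ(\psi)\,\big(A_t(U)-m\big)=P_t^\circ\big((U-m)(\psi-\varphi)\big)\le-\frac{c_2\beta_t}tP_t^\circ(I_t)+2w_t\,m\,P_t^\circ(H).$$
The last term is $O(g_tw_t/t)$. For large $K_1$ it follows that $m-A_t(U)\gtrsim K_1\sqrt{L/n_t}/t$.

Since $U\ge0$, the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives the lower-tail bound $\Pr(\bar U\le m-y)\le\exp\big(-n_ty^2/(2Q_t(U^2))\big)$. By (17), for large $K_1$ and with probability at least $1-\varsigma$,
$$\bar U\ge A_t(U)+\sqrt{L/n_t}\,/\,t.$$
By Lemma C.1, ML then selects $A_t$. PS does so except with probability $\exp(-\sqrt{Ln_t}/t)\le\exp(-\sqrt{\theta D}/S)\le\varsigma$.

For plausibility, write $\chi^2(Q_t\|A_t)=\operatorname{Var}_{A_t}(dQ_t/dA_t)$. The normalizing constants lie in $[1/2,2]$ and $s_{t-1}\le\Lambda s_t$, so
$$\chi^2(Q_t\|A_t)\le8P_t^\circ\big((\varphi-\psi)^2/\psi\big)\le8\beta_t^2+8(\Lambda+1)^2w_t^2P_t^\circ(H).$$
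By (6), except with probability $\varsigma$, the round is plausible with
$$\kappa_t=O(L+n_tg_tw_t^2). \tag{18}$$

**A small round.** Again suppose that $P_{t-1}=A_{t-1}$. Since $A_t\ge\varsigma Q_t$, the round is plausible with $\kappa_t=\theta D$. By (17) and Markov's inequality, with probability at least $0.99$, at least half of the batch has $U>4c_2/t$. Then, for small $c_1$,
$$\bar U\ge2c_2\varepsilon/c_1\ge(K_2+2)\varepsilon\ge A_t(U)+\varepsilon.$$
By Lemma C.1, with conditional probability at least $0.99$, the selected model is $F^kA_t$ with $k<\lceil5/\varepsilon\rceil$. For all $j\le\lceil5/\varepsilon\rceil$,
$$(F^jA_t)(H)\le\frac{\varsigma}{(1-\varsigma)(1-K_2\varepsilon)^j}=O(\varsigma).$$

**The final phase.** On the preceding events, $Q_\tau=F^jA_{\tau-1}$ for some $j\le\lceil5/\varepsilon\rceil\le e^{3L}$, and $Q_\tau(H)=O(\varsigma)$. So the batch avoids $H$ except with probability $O(\varepsilon)$. In that case $Q_\tau(\cdot\mid H^c)=F^jA^\dagger\in\mathcal A_\tau$ has at least the likelihood of $Q_\tau$.

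In each later round, either $Q_t\in\mathcal A_\tau$, or $Q_t=FA$ for the last member $A$ of the orbit. We have $A(W)\ge A^\dagger(W)\gtrsim1$, because $A^\dagger$ gives constant mass to $I_{\tau-1}$ or to $I$. Hence
$$\chi^2(FA\|A)=\operatorname{Var}_A(W)/A(W)^2\lesssim e^{-3L}.$$
By (6), each of these rounds is plausible with $\kappa_t=2L$, except with probability $\varsigma$. We use this value of $\kappa_t$ throughout the final phase.

**Conclusion.** In every case $P_T(H)\le1/2$, so $\Delta(P_T)>\varepsilon$. The exceptional probabilities sum to at most $0.02+O(\varepsilon)$.

Finally, $w_t\le d_t$ and $\sum_tw_t\le1$. For ML this gives $n_tg_tw_t^2\le\theta D$ in each ordinary round. For PS it gives $\sum_tn_tg_tw_t^2\le\theta D\sum_tw_t\le\theta D$. Property 2 follows from (15) and (18) when $\theta$ is small. ∎

### C.3 Reproducing the Guided Run in One Class

We attach tags to the outputs. They do not affect the reward, but they make the $t$-th family the most attractive one in round $t$.

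**The class.** Let $\mathcal A_0=\mathcal O(P_0)$, $m_t=\min\{n_t,\lceil8L\rceil\}$ and $\alpha_t=m_t/n_t\ge\varsigma$. Put $N_0=1$ and choose the remaining parameters as follows.

| | Last generation $G$ | Alphabet size $V_t$ | Number of copies $N_t$ |
|---|---|---|---|
| ML | $T$ | $\lfloor e^{D/(4m_t)}\rfloor$ | $1$ |
| PS | $\tau$ | $1$ | $N_{t-1}\lceil e^{\kappa_t+40L^2}\rceil$ |

A tag is a vector $(v,u_1,\dots,u_G)$. For $0\le t\le G$, a *tag law of generation $t$* is specified by a copy index $i\in[N_t]$ and, if $t\ge1$, a list $J\in[V_t]^{2m_t}$. Under this law the coordinates are independent, and:

- $v=i$ with probability $\varsigma$, and otherwise $v=0$;
- $u_s=0$ for $s<t$;
- $u_t$ is a uniformly chosen entry of $J$ with probability $\varsigma$, and otherwise $0$;
- for $s>t$, $u_s$ is uniform on $[V_s]$ with probability $\alpha_s$, and otherwise $0$.

*Generation $t$* consists of all products $A\otimes\vartheta$, where $A\in\mathcal A_t$ and $\vartheta$ is a tag law of generation $t$. Let $\Pi$ be the union of the generations. The base model is $P_0$ with the tag law of generation $0$. For PS there is only one list, and different generations or copy indices give different tag laws.

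Since $F(A\otimes\vartheta)=FA\otimes\vartheta$ and $e^{-3L}\le\varepsilon^3$, the class is $\varepsilon^3$-closed. Its log-size is at most $6L+D/2$ for ML, and at most $6L+\sum_{t\le\tau}(\kappa_t+41L^2)$ for PS. Both are at most $D$ by (15) and Lemma C.2. The problem is therefore admissible.

**The coupling.** We couple the tag-free marginals of the run in $\Pi$ with a guided run. Suppose that they agree before round $t\le G$ and that the current model is in generation $t-1$. Give both runs the same tag-free batch $X_t$. Except with probability $O(n_t\varsigma)$, the following hold.

1. The coordinates $v$ and $u_s$, $s<t$, vanish on the whole batch.
2. The number $M$ of samples with $u_t\ne0$ lies in $[m_t/2,2m_t]$. This is automatic if $m_t=n_t$, and follows from Chernoff's bound otherwise.
3. $\sum_{s<t}\sum_{A\in\mathcal A_s}A(X_t)\le e^{6L}Q_t(X_t)$. This follows from Markov's inequality, as there are at most $e^{5L}$ terms.

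Generations beyond $t$ have zero likelihood, because $M\ge1$.

Take a tag law of generation $t$ whose list contains all observed nonzero values of $u_t$, and compare it with any tag law of an earlier generation. The coordinates $v$ and $u_s$, $s>t$, contribute equally to the two likelihoods. The coordinates $u_s$, $s<t$, contribute $1$ to the former and at most $1$ to the latter. The coordinate $u_t$ contributes at least $(\varsigma/(2m_t))^M(1-\varsigma)^{n_t-M}$ to the former, and $(\alpha_t/V_t)^M(1-\alpha_t)^{n_t-M}$ to the latter. Since $\varsigma\le\alpha_t\le1$, the ratio of the tag likelihoods is at least
$$\Big(\frac{\varsigma V_t}{2m_t}\Big)^M. \tag{19}$$

Suppose now that the guided round is plausible.

*For ML,* (15) gives $\varsigma V_t/(2m_t)\ge e^{D/(8m_t)}$. So (19) is at least $e^{D/16}>e^{\kappa_t+6L}$, and every maximizer lies in generation $t$.

*For PS,* (19) is at least $e^{-36L^2}$. The total likelihood of the earlier generations, divided by that of generation $t$, is at most
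$$\frac{N_{t-1}}{N_t}\,e^{\kappa_t+6L+36L^2}\le\varsigma.$$
So generation $t$ is selected except with probability $\varsigma$.

Within generation $t$, the likelihood is a product of a tag-free factor and a tag factor, and the two components range independently. The selected marginal therefore follows the ML or PS rule on $\mathcal A_t$. This continues the coupling.

It remains to treat rounds $t>\tau$ for PS. Suppose that the current model lies in generation $\tau$. When $v$ vanishes on the batch, all $N_\tau$ tag laws of that generation have the same likelihood. By plausibility, generation $\tau$ has total likelihood at least $N_\tau e^{-2L}$ times that of the true distribution. There are at most $N_{\tau-1}e^{5L}$ earlier models. Except with probability $\varsigma$, their total likelihood is at most $N_{\tau-1}e^{6L}$ times that of the true distribution. The run thus stays in generation $\tau$ except with probability $O(n_t\varsigma)$, and the coupling continues as before.

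Summing over the rounds and applying Lemma C.2 gives $\Delta(P_T)>\varepsilon$ with probability at least $0.98-O(\varepsilon)\ge0.9$. ∎

## D Proofs of the Budget Laws

### D.1 Proof of Theorem 4.5

**Upper bounds.** By Lemma A.1, there are constants $c,c'>0$ such that both $\{U\le c/j\}$ and $\{U>2c/j\}$ have $P_j^\circ$-probability at least $2c'$ for every $j\ge1$. Take $T\asymp1/\varepsilon$, $\delta=1/4$, a small constant $\eta$, and any policy satisfying (2). Apply Theorem 4.3 to each of these two sequences of sets. With probability at least $1/2$, both conclusions hold.

On that event, if rounds $1,\dots,j$ are realizable, then $P_j$ gives mass at least $c'$ to both sets. Hence
$$\operatorname{Var}_{P_j}(W)\ge(cc'/j)^2>\varepsilon^3, \tag{20}$$
and round $j+1$ is realizable. Round $1$ is realizable by assumption, so all rounds are. Theorem 4.3 and Lemma A.1 give $\Delta(P_T)\lesssim1/T$. This is at most $\varepsilon$ when $T=\lceil K/\varepsilon\rceil$ with $K$ large.

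Here $\bar D\lesssim D$ and $\rho_t\asymp(T/t)^a$, so policy (3) has budget $O(D\Psi_\gamma)$.

For a nondecreasing policy, take $n_t=\lceil n\sqrt{T/(T+1-t)}\,\rceil$. By (7),
$$\sum_t(\bar D\omega_t/n_t)^p\le2(\bar D/n)^p\sum_t\rho_t^p.$$
Thus (2) holds for some $n\asymp D\Psi_{\gamma-1}$, and the budget is $O(nT)$.

**Lower bounds.** We may assume $C\le D\varepsilon^{-a-4}$, since otherwise both bounds already hold. A reliable policy then satisfies (5). Since $\sum_t\bar n_t\le2C$, Hölder's inequality gives
$$\Big(\sum_{t\le c/\varepsilon}(t\varepsilon)^{-a/\gamma}\Big)^\gamma\le\Big(\sum_{t\le c/\varepsilon}\big(\bar n_t(t\varepsilon)^a\big)^{-p}\Big)^{\gamma-1}\sum_t\bar n_t\lesssim\frac CD.$$
The left side has order $\Psi_\gamma(\varepsilon)$.

Now let the policy be nondecreasing, and put $T_0=c/\varepsilon<T$. For $s\le T_0/2$ we have $n_s\le2C/T_0$. For $t\le T_0/4$ it follows that
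$$\bar n_t\le\max\{2C/T_0,\ 2^{-T_0/4}C\}\lesssim C\varepsilon.$$
Restricting the sum in (5) to these $t$ gives $C\gtrsim D\varepsilon^{-1}\Psi_{\gamma-1}(\varepsilon)$.

Finally, suppose that a reliable policy has $n_t\ge(1+u)^{t-1}$ and $C\le D\varepsilon^{-B}$. Then (5) gives $C\ge(1+u)^{c/\varepsilon-1}$. For small $\varepsilon$, this contradicts $D\le e^{1/\sqrt\varepsilon}$. ∎

### D.2 Proof of Theorem 4.6

The lower bound is the case of a single prompt. For the upper bound, let $e_t(q)$ be the Hellinger distance between $P_t(\cdot\mid q)$ and $Q_t(\cdot\mid q)$. Norms below are in $L^2(\mu)$.

Put $\Sigma_m=\sum_{t\le m}(m/t)^{a/3}\ge m$. The ratio $\Sigma_m/m$ has order $1$, $\log(2m)$ or $m^{a/3-1}$, according as $a<3$, $a=3$ or $a>3$. So $\Sigma_m/\Sigma_T\lesssim m/T$ for $m\le T$.

Apply (6) to the joint laws of prompt and response, and take a union bound. With probability at least $1/2$, every realizable round satisfies
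$$\|e_t\|\le\eta\,(t/T)^{a/6}/\Sigma_T,$$
where $\eta$ can be made an arbitrarily small constant by increasing $K$.

Let $\sigma_m(q)$ be the quantity $\sigma$ of Lemma B.1 for prompt $q$, with both the horizon and $j$ equal to $m$. If the first $m$ rounds are realizable, then Minkowski's inequality, Lemma A.1 and (7) give
$$\|\sigma_m\|\lesssim\frac\eta{\Sigma_T}\sum_{t\le m}\Big(\frac mt\Big)^{a/3}\sqrt{\frac m{m+1-t}}\lesssim\frac{\eta m}T. \tag{21}$$
In particular, $\sigma_m(q)\lesssim\eta$ on a set of prompts of probability at least $1/2$. By Lemma B.1 and the argument for (20), the average conditional variance under $P_m$ is at least of order $m^{-2}$, and so exceeds $\varepsilon^3$. By induction, all rounds are realizable.

Next we bound how much a single prompt can deteriorate. For any distributions $P$ and $Q$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and integrate against $U-P(U)$. This gives
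$$|\Delta(P)-\Delta(Q)|\le2h(P,Q)\sqrt{\operatorname{Var}_P(W)}+h(P,Q)^2.$$
Combining this with (1), and separately with $\operatorname{Var}_{Q_T}(W)\le\Delta(Q_T)$, we obtain for each prompt
$$\Delta(Q_{t+1})\le\Delta(Q_t)+2e_t^2,\qquad\Delta(P_T)\le2\Delta(Q_T)+2e_T^2. \tag{22}$$

Let $m(q)$ be the largest $m\in\{1,2,4,\dots\}$ with $m\le T$ and $\sigma_m(q)\le1/4$. Set $m(q)=1/2$ if there is none. When $m(q)\ge1$, Lemmas A.1 and B.1 show that the gap at prompt $q$ after round $m(q)$ is $O(1/m(q))$. By (1) and (22), the final gap at $q$ is
$$O\Big(\frac1{m(q)}+\sum_te_t(q)^2\Big).$$
This bound is trivial when $m(q)=1/2$.

The second term has mean at most $\eta^2/T$. For the first, (21) and Markov's inequality give
$$\mathbb E_q\frac1{m(q)}\le\frac2T+\sum_{m=2^k\le T}\frac2m\,\mu(\sigma_m>1/4)\lesssim\frac1T+\sum_{m=2^k\le T}\frac m{T^2}\lesssim\frac1T.$$
The average gap is $O(1/T)$, which is at most $\varepsilon$ for large $K$. ∎

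## E Limitations

The lower bounds are worst-case statements about policies fixed in advance, and they hold in the range (4). The hard class depends on the policy and is built to overfit, so a particular smooth family may need fewer samples. We do not treat schedules that adapt to the observed run.

The results concern exact ML and exact PS, and do not address the cost of computing these updates. The reward is strictly positive and enters the procedure through the acceptance step. Exact zero–one verifiers and substantially misspecified classes fall outside the theory. With prompts, we count retained examples and prove the law only for ML.
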